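# Global Complexity of Damped Conjugate Gradient Methods for Self-Concordant Functions on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ji, Manton and Moore proposed a damped conjugate gradient method for self-concordant functions on Riemannian manifolds, with a convergence theorem that gives no rate. We prove a global complexity bound for the same iteration. The cost function is first scaled so that its mixed third derivatives satisfy the self-concordance inequality with constant $1/50$ on the initial sublevel set. This is always possible, although the factor may depend on the manifold. Let $\Delta$ be the scaled initial gap and $\kappa$ the condition number on that set. Without restarts, the method reduces the gap to $\varepsilon<\Delta$ in
$$O\big(\sqrt{\Delta\ln 2\kappa}+\kappa^{2/3}\Delta^{1/3}+\sqrt\kappa\,\ln(2\Delta/\varepsilon)\big)$$
steps, with an absolute implied constant. We also analyse a truncated variant that needs only the original self-concordance along geodesics. For $\varepsilon\le1/4$ it uses $O(\sqrt\kappa(\sqrt\Delta+\ln(1/\varepsilon)))$ Hessian-vector products, and its outer iterates converge with order at least $3/2$ in function value, with constants independent of curvature.

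**Keywords:** Self-concordance; conjugate gradient method; Riemannian manifold; iteration complexity; Karcher mean.

## 1. INTRODUCTION

Conjugate gradient methods are attractive on manifolds because they store few vectors and solve no linear systems. On a Euclidean quadratic with condition number $\kappa$, they gain a digit of accuracy in $O(\sqrt\kappa)$ steps, compared with $O(\kappa)$ for steepest descent.

Much less is known for other functions. The Riemannian theory provides local rates under exact geodesic search, see Smith [1994], and global convergence under line search conditions, see Sato [2022]. In Euclidean space, Das Gupta et al. [2023] give smooth strongly convex examples on which the classical methods do no better than steepest descent. Kuruzov et al. [2026] show that even the form with exact plane search can need $\Omega(\kappa\ln(1/\varepsilon))$ steps. Karimi and Vavasis [2021] obtain accelerated bounds by switching to accelerated gradient steps when progress is insufficient.

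Curvature is a further obstacle. The accelerated methods of Ahn and Sra [2020], Kim and Yang [2022] and Zhou [2026] use curvature bounds as well as bounds on the Hessian. Criscitiello and Boumal [2022] show that negative curvature can prevent acceleration.

Jiang et al. [2007] defined self-concordance on a manifold by an inequality along geodesics. For this class, Ji, Manton and Moore [2008] combined an explicit damped step with the conjugate descent parameter of Fletcher [1987], restarting every $n-1$ steps in dimension $n$. Their Theorem 5 asserts convergence to the minimizer, and their evidence for superlinear convergence is numerical. Hirai et al. [2023] introduced a stronger definition that also bounds mixed third derivatives, and used it to prove quadratic convergence of Newton's method with absolute constants.

Our main result, Theorem 2, bounds the complexity of the iteration of Ji et al. [2008] from any starting point, for any restart period and also without restarts. It applies to every function covered by their theorem once the function is scaled to make the mixed self-concordance constant at most $1/50$. For a scaled gap $\Delta\le\kappa$ and no restarts, the bound is
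$$O\big(\kappa^{2/3}\Delta^{1/3}+\sqrt\kappa\,\ln(2\Delta/\varepsilon)\big).$$
The method does not need to know $\kappa$. The manifold enters only through $\kappa$ and the scaled gap. In Euclidean space, the method of Nesterov [2004] has a better dependence on $\Delta$, but it is a different iteration and its bound does not extend to general manifolds.

The proof rests on the fact that the damped step stops short of the minimum along its geodesic. The conjugate descent parameter turns this shortfall into a contraction of two quantities that are conserved by exact searches on quadratics. The contraction is proportional to the step length, and so is the change of the Hessian. After scaling, the contraction dominates. Related ideas are the perturbation theory of conjugate gradient recurrences in Greenbaum [1989], restarts triggered by distance travelled in Li and Lin [2022], and the role of forgetting in Kuruzov et al. [2026].

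Theorem 3 dispenses with mixed derivatives by accumulating several conjugate directions in one tangent space before taking the damped step. This is a truncated Newton method in the sense of Steihaug [1983]. The closest analysis we know is the Euclidean one of Zhang and Xiao [2015], which gives $\sqrt\kappa(\Delta+\ln(1/\varepsilon))$ Hessian-vector products up to logarithmic factors. We replace $\Delta$ by $\sqrt\Delta$ on an arbitrary complete manifold. We also show that self-concordance along geodesics is enough for a superlinear rate with absolute constants.

Section 2 collects the inequalities we need. Sections 3 and 4 treat the two methods, and Section 5 applies the main theorem to the Karcher mean.

## 2. SELF-CONCORDANT FUNCTIONS ON RIEMANNIAN MANIFOLDS

### 2.1 Notation

Let $M$ be a complete $n$-dimensional Riemannian manifold with metric $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and exponential map $\mathrm{Exp}$. Let $N\subseteq M$ be an open set in which any two points are joined by a geodesic lying in $N$.

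For a $C^3$ function $f:N\to\mathbb R$, write $g_p$ for the gradient and $A_p$ for the Hessian operator. Put
$$\nabla^3f_p(X,Y,Z)=\langle(\nabla_XA)Y,Z\rangle,\qquad \|X\|_p=\langle X,A_pX\rangle^{1/2}.$$
More generally, $\|X\|_B^2=\langle X,BX\rangle$ for a positive definite operator $B$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

### 2.2 Self-Concordant Functions

The following hypothesis, that of Ji et al. [2008], is in force throughout.

**Assumption 1.** The function $f$ has closed epigraph and positive definite Hessian, attains its minimum at a point $p_*$, and satisfies $|\nabla^3f_p(X,X,X)|\le2\|X\|_p^3$ for all $p\in N$ and $X\in T_pM$.

Let $\omega(t)=t-\ln(1+t)$ and $\omega_*(t)=-t-\ln(1-t)$, and note that $\omega(t)\ge t^2/(2(1+t))$. We use two results of Jiang et al. [2007]. If the geodesic $\mathrm{Exp}_p(tX)$, $0\le t\le1$, lies in $N$, then
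$$f(\mathrm{Exp}_pX)\ge f(p)+\langle g_p,X\rangle+\omega(\|X\|_p).\tag{1}$$
If $\|X\|_p<1$, then this geodesic does lie in $N$, and
$$f(\mathrm{Exp}_pX)\le f(p)+\langle g_p,X\rangle+\omega_*(\|X\|_p).\tag{2}$$

Fix $p_0\ne p_*$ and define
$$\delta(p)=f(p)-f(p_*),\qquad\Delta=\delta(p_0),\qquad K=\{p\in N:\delta(p)\le\Delta\}.$$
Applying (1) at $p_*$ shows that the minimizer is unique and that the closed set $K$ is compact. Choose $0<\theta\le\alpha$ with $\theta I\preceq A_p\preceq\alpha I$ on $K$, and put $\kappa=\alpha/\theta$.

**Proposition 1.** Let $p\in K\setminus\{p_*\}$, and write $g=g_p$, $A=A_p$, $\delta=\delta(p)$. Then
$$2\theta\delta\le|g|^2\le2\alpha\delta,\tag{3}$$
and for every $z>0$,
$$\frac1{\langle g,(A+zI)^{-1}g\rangle}\le4+\frac{4+2z/\theta}{\delta}.\tag{4}$$

*Proof.* Let $\mathrm{Exp}_p(tw)$, $0\le t\le1$, join $p$ to $p_*$ in $N$. By convexity it lies in $K$. Put $h=-\langle g,w\rangle$. From (1) and the lower Hessian bound,
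$$h\ge\delta+\omega(\|w\|_p),\qquad h\ge\delta+\tfrac\theta2|w|^2.\tag{5}$$
Since $h\le|g||w|$, the second inequality gives $|g|^2\ge2\theta\delta$.

While the geodesic $\mathrm{Exp}_p(-tg)$ stays in $K$, the derivative of $f$ along it is at most $-(1-\alpha t)|g|^2$. Hence it stays in $K$ until $t=1/\alpha$, and by then $f$ has decreased by at least $|g|^2/(2\alpha)$. This proves (3).

The first inequality in (5) gives $\|w\|_p^2\le2h(1+\|w\|_p)$, so $\|w\|_p^2\le4h+4h^2$. By Cauchy–Schwarz, the left side of (4) is at most
$$\frac{\|w\|_p^2+z|w|^2}{h^2}\le4+\frac{4+2z/\theta}{h},$$
and $h\ge\delta$. ∎

## 3. DAMPED CONJUGATE GRADIENT METHOD

In this section we normalize $f$ as follows.

**Assumption 2.** For all $p\in K$ and $X,Y\in T_pM$,
$$|\nabla^3f_p(X,Y,Y)|\le\tfrac1{50}\|X\|_p\|Y\|_p^2.$$

By compactness, this inequality always holds with some constant $M_K$ in place of $1/50$. Then $cf$ satisfies both assumptions for any $c\ge\max\{1,2500M_K^2\}$. Scaling multiplies the gaps by $c$ and leaves $K$ and $\kappa$ unchanged.

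In Euclidean space, Assumption 1 gives $M_K\le2$, see Nesterov [2004, Lemma 4.1.2]. On any manifold, $M_K\le2$ for functions that are $1$-self-concordant in the sense of Hirai et al. [2023]. In general $M_K$ may depend on curvature, and an upper bound for it is needed to choose $c$.

For a descent direction $H$ at $p$, put $\lambda=-\langle g_p,H\rangle/\|H\|_p$ and $r=\lambda/(1+\lambda)$. The damped step is $X=rH/\|H\|_p$. By (2),
$$f(\mathrm{Exp}_p tX)-f(p)\le-\lambda rt+\omega_*(rt),\qquad0\le t\le1.$$
The right side is convex in $t$, vanishes at $0$, and equals $-\omega(\lambda)$ at $1$. Thus a step from a point of $K$ lies entirely in $K$, and
$$f(\mathrm{Exp}_pX)\le f(p)-\omega(\lambda).\tag{6}$$

Fix a restart period $\ell\in\{1,2,\dots,\infty\}$. The *restart indices* are $0$ and, if $\ell$ is finite, its multiples. Ji et al. [2008] take $\ell=n-1$. A subscript $k$ denotes evaluation at $p_k$.

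**Algorithm 1: Damped Conjugate Gradient Algorithm**

**step 0:** Set $H_0=-g_0$.

**step k:** Compute
$$\lambda_k=\frac{-\langle g_k,H_k\rangle}{\|H_k\|_k},\qquad p_{k+1}=\mathrm{Exp}_{p_k}\frac{\lambda_kH_k}{(1+\lambda_k)\|H_k\|_k}.$$
If $k+1$ is a restart index, set $H_{k+1}=-g_{k+1}$. Otherwise set
$$H_{k+1}=-g_{k+1}-\frac{|g_{k+1}|^2}{\langle g_k,H_k\rangle}\,\tau H_k,$$
where $\tau$ is parallel transport along the step.

The analysis uses the quantities
$$a_k=|g_k|^2,\qquad e_k=\frac{H_k}{\langle g_k,H_k\rangle},\qquad r_k=\frac{\lambda_k}{1+\lambda_k},\qquad s_k=r_k\lambda_k.$$
Thus $\langle g_k,e_k\rangle=1$ and $\|e_k\|_k=1/\lambda_k$, and the step is $-s_ke_k$. At a restart index, $e_k=g_k/a_k$.

When discussing a single step, we identify the tangent spaces along it by parallel transport, drop the index $k$, and use a prime for $k+1$. Two positive definite operators are *$\eta$-close* if each is at most $1+\eta$ times the other. For such a pair $A,B$,
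$$|\langle X,(B-A)Y\rangle|\le\eta\|X\|_A\|Y\|_A.\tag{7}$$

Lemma 1 describes one step, Lemmas 2 and 3 establish the two invariant bounds, and Lemma 4 treats large gaps. Theorem 2 combines them. All four lemmas use Assumptions 1 and 2.

**Lemma 1.** Algorithm 1 is well defined and every $H_k$ is a descent direction. For a given step, let $\bar A$ be the average of the Hessian along it, and put $\sigma=\langle g',e\rangle$ and $\eta=r/48$. Then $A,\bar A,A'$ are pairwise $\eta$-close, and
$$g'=g-s\bar Ae,\qquad s\|e\|_{\bar A}^2=1-\sigma,\qquad|\sigma-r|\le\eta.\tag{8}$$
In particular, $0<47\eta\le\sigma<1$. Unless $k+1$ is a restart index,
$$(1+\sigma)e'=e+g'/a'.\tag{9}$$

*Proof.* Suppose that $H$ is a descent direction. Let $A(t)$, $0\le t\le1$, be the Hessian along the step, and put $v(t)=\|se\|_{A(t)}$, so that $v(0)=r<1$.

Assumption 2 gives $|\frac d{dt}v^{-1}|\le1/100$, and hence $v(t)\le r/0.99$. For $Y\ne0$, it then gives
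$$\Big|\frac d{dt}\ln\langle Y,A(t)Y\rangle\Big|\le\frac r{49.5}.$$
Since $\exp(r/49.5)\le1+\eta$, any two operators $A(t)$ are $\eta$-close. Averaging extends this to $\bar A$.

Integrating the Hessian along the step gives the first identity in (8), and pairing it with $e$ gives the second. The third relation follows from closeness and $s\|e\|_A^2=1-r$.

Since $\sigma>0$, we have $g'\ne0$. Without a restart, $H'=-g'-a'e$, so $\langle g',H'\rangle=-(1+\sigma)a'<0$. This proves (9). After a restart, $H'=-g'$ is also a descent direction, and induction completes the proof. ∎

**Lemma 2.** For every $k$, $\lambda_k^2\ge a_k/(3\alpha)$.

*Proof.* For $0\prec B\preceq\alpha I$ define
$$\Omega=|g|^2\|e\|_B^2,\qquad W(g,e;B)=\Omega-\langle g,Be\rangle.$$
We have $|\langle g,Be\rangle|\le\|g\|_B\|e\|_B\le\sqrt{\alpha\Omega}$. Therefore $W\le\alpha$ implies $\Omega\le2.62\alpha$. In that case (7) shows that replacing $B$ by an $\eta$-close operator changes $W$ by at most
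$$\eta(\Omega+\sqrt{\alpha\Omega})\le4.24\,\eta\alpha\le0.1\,\sigma\alpha.\tag{10}$$
Since $\Omega=a_k/\lambda_k^2$ at $(g_k,e_k;A_k)$, it suffices to prove $W(g_k,e_k;A_k)\le\alpha$ for all $k$.

This quantity is zero at restart indices. Consider a step without restart, and suppose the bound holds at its start. By (8) and (9),
$$a'\|e\|_{\bar A}^2=a\|e\|_{\bar A}^2-(1-\sigma)\langle g+g',\bar Ae\rangle,\qquad(1+\sigma)(a'e'-g')=a'e-\sigma g'.$$
Consequently,
$$\begin{aligned}(1+\sigma)^2W(g',e';\bar A)&=\langle a'e-\sigma g',\bar A(e+g'/a')\rangle\\&=W(g,e;\bar A)+\sigma\langle g,\bar Ae\rangle-\sigma\|g'\|_{\bar A}^2/a'.\end{aligned}$$
The first term is at most $(1+0.1\sigma)\alpha$ by (10). Also $\langle g,\bar Ae\rangle\le\alpha\sqrt{2.62(1+\eta)}\le1.64\alpha$. Hence
$$W(g',e';\bar A)\le\frac{1+1.74\sigma}{(1+\sigma)^2}\,\alpha\le(1-\sigma/4)\alpha.$$
A second application of (10) gives $W(g',e';A')\le\alpha$. ∎

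**Lemma 3.** Fix $z>0$, and put
$$R_k=z(A_k+zI)^{-1},\qquad\xi_k=\langle g_k,R_kg_k\rangle,\qquad b_k=\langle g_k,R_ke_k\rangle.$$
Then $-1\le b_k\le2$, and
$$\frac{\xi_{k+1}}{2a_{k+1}}\le b_{k+1}-b_k+3r_k+\frac{3zs_k}{\xi_k}+2\iota_{k+1},\tag{11}$$
where $\iota_j=1$ at restart indices and $\iota_j=0$ elsewhere.

*Proof.* For $B\succ0$, let $R=z(B+zI)^{-1}$. Then $0\prec R\prec I$ and $BR=z(I-R)$. Define
$$\xi=\langle g,Rg\rangle,\quad b=\langle g,Re\rangle,\quad x=\langle e,(I-R)e\rangle,\quad Q(g,e;B)=\xi x+b^2-b.$$
If $Q\le2$, then
$$-1\le b\le2,\qquad\xi x\le9/4.\tag{12}$$
We prove that $Q(g_k,e_k;A_k)\le2$ for all $k$. At a restart index, $b=\xi/a$ and $x=(1-b)/a$, so $Q=0$.

*Changing the operator.* Suppose $Q\le2$, let $\tilde B$ be $\eta$-close to $B$, and mark the corresponding quantities with tildes. Since $R^{-1}=I+B/z$ and $(I-R)^{-1}=I+zB^{-1}$, both $\xi$ and $x$ change by a factor of at most $1+\eta$. Moreover,
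$$R-\tilde R=\tilde R(\tilde B-B)R/z,\qquad\|Re\|_B^2\le zx,\qquad\|\tilde Rg\|_{\tilde B}^2\le z\tilde\xi.$$
By (7) and (12),
$$|\tilde b-b|\le\eta(1+\eta)\sqrt{\xi x}\le1.6\eta.\tag{13}$$
Using $|2b-1|\le3$, we obtain
$$\tilde Q-Q\le\tfrac94(2\eta+\eta^2)+4.8\eta+(1.6\eta)^2\le10\eta\le\sigma/4.\tag{14}$$

*Taking a step.* Consider a step without restart. For the rest of the proof, quantities without a subscript are evaluated at $B=\bar A$. Put $\hat b=\langle g',Re\rangle$ and $\rho=\xi'/a'\in(0,1)$. From (8),
$$\hat b=b-szx,\qquad\xi'=\xi-sz(1+\sigma-b-\hat b).$$
Multiplying the second identity by $x$ and using the first gives
$$\xi'x+\hat b^2-(1+\sigma)\hat b=Q-\sigma b.$$
From (9),
$$(1+\sigma)b'=\hat b+\rho,\qquad(1+\sigma)^2x'=x+\frac{2(\sigma-\hat b)+1-\rho}{a'}.\tag{15}$$
Substitution now yields
$$(1+\sigma)^2Q'=\xi'x+\hat b^2-(1+\sigma)\hat b+\sigma\rho=Q+\sigma(\rho-b).$$
Since $-b\le Q$, the right side is at most $(1+\sigma)Q+\sigma$.

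The induction hypothesis and (14) give $Q\le2+\sigma/4$. Therefore
$$Q'\le\frac{2+3\sigma}{(1+\sigma)^2}+\frac\sigma4\le2-\frac\sigma2.$$
Passing from $\bar A$ to $A_{k+1}$ adds at most $\sigma/4$ by (14). This completes the induction.

*Proof of (11).* Without a restart, (12), (13) and (15) give
$$\rho=(1+\sigma)b'-b+szx\le b_{k+1}-b_k+3.2\eta+2\sigma+\frac{9(1+\eta)zs_k}{4\xi_k}.$$
Here $3.2\eta+2\sigma\le3r_k$ and $\xi_{k+1}/a_{k+1}\le(1+\eta)\rho$, so (11) follows. At a restart, (11) follows from $\xi_{k+1}/a_{k+1}=b_{k+1}$ and $b_k\le2$. ∎

**Lemma 4.** If $\delta_k\ge10^4\kappa$, then
$$\ln\frac{a_{k+1}}{a_k}\le-\frac1{\lambda_k}+\frac{4\kappa}{\delta_k}.\tag{16}$$

*Proof.* The hypothesis holds on an initial segment of indices. On that segment, (3) and Lemma 2 give $a\ge2\cdot10^4\alpha$ and $\lambda>81$. Hence $r>0.987$ and $\sigma>0.96$. Also
$$|g'-g|^2\le\alpha s^2\|e\|_{\bar A}^2\le1.03\alpha,$$
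so $\chi=a'/a$ lies in $[0.985,1.015]$, and $|\chi-\sigma|\le0.06$.

Put
$$v=g/a,\qquad u=\|e\|_A=1/\lambda,\qquad d=\|e-v\|_A,\qquad\beta=\kappa/(2\delta)\ge\alpha/a.$$
We claim that $d\le u/3+3\beta$ throughout the segment. At restart indices $d=0$. For any other step, (8) and (9) give
$$(1+\sigma)(e'-v')=(e-v)+(\chi-\sigma)v'+(g-g')/a.$$
Since $e=\sigma e'+(e'-v')$, we have $u\le\sqrt{1+\eta}\,(u'+d')$. Also $\|v'\|_{A'}\le u'+d'$. Taking $A'$-norms and using the induction hypothesis,
$$1.96\,d'\le\Big(\frac{1+\eta}3+0.06\Big)(u'+d')+\big(3\sqrt{1+\eta}+1.02\big)\beta\le0.41(u'+d')+4.1\beta.$$
As $\beta\le\beta'$, this proves the claim.

Finally, $su=r$ gives
$$s\langle v,\bar Ae\rangle\ge r\Big(\frac u{1+\eta}-(1+\eta)d\Big)\ge0.6u-3.1\beta.$$
Thus
$$\ln\chi\le\chi-1=-2s\langle v,\bar Ae\rangle+|g'-g|^2/a\le-u+8\beta.\qquad∎$$

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 converges to $p_*$ for every restart period $1\le\ell\le\infty$. There is an absolute constant $C$ such that, for $0<\varepsilon<\Delta$, we have $\delta_k\le\varepsilon$ whenever
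$$k\ge C\left[\sqrt{\Delta\ln2\kappa}+\kappa\ln\Big(1+\Big(\frac\Delta\kappa\Big)^{1/3}\Big)+\Big(\sqrt\kappa+\frac\kappa\ell\Big)\ln\frac{2\Delta}\varepsilon\right].\tag{17}$$
The middle term is at most $\kappa^{2/3}\Delta^{1/3}$, and $\kappa/\ell$ is read as $0$ when $\ell=\infty$.

*Proof.* Fix $D>0$, and suppose that $D/2<\delta_k\le D$ for $k=j,\dots,j+m$, where $m\ge1$. We bound $m$. By (6),
$$\sum_{k=j}^{j+m}s_k\le2\sum_{k=j}^{j+m}\omega(\lambda_k)\le2D.\tag{18}$$

*Case 1: $D\le2\cdot10^4\kappa$.* Apply Lemma 3 with $z=\theta\max\{1,D\}$. By (4), $\xi_k\ge\theta D/16$ at the indices under consideration. Since $r_k^2\le s_k$, the sum of any $m$ of the $r_k$ is at most $\sqrt{2mD}$. Summing (11) and using Lemma 2 gives
$$\frac D{96\kappa}\sum_{k=j+1}^{j+m}\frac1{\lambda_k^2}\le5+3\sqrt{2mD}+96\max\{1,D\}+\frac{2m}\ell.\tag{19}$$

Suppose $m\ge8D$. An index with $\lambda_k>1$ has $s_k>1/2$, so by (18) there are at most $4D$ such indices. At least $m/2$ indices in (19) therefore satisfy $\lambda_k^2\le2s_k$. By Cauchy–Schwarz and (18), the sum in (19) is at least $m^2/(16D)$. Since $D\le\sqrt{mD}$, we get
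$$m^2/\kappa\lesssim1+\sqrt{mD}+m/\ell,$$
and hence
$$m\lesssim\sqrt\kappa+\kappa^{2/3}D^{1/3}+\kappa/\ell.\tag{20}$$
If $m<8D$, then (20) holds because $D\lesssim\kappa$.

*Case 2: $D>2\cdot10^4\kappa$.* By (3), $a_j/a_{j+m}\le2\kappa$. Summing (16) gives
$$\sum_{k=j}^{j+m-1}\frac1{\lambda_k}\le\ln2\kappa+\frac{8m\kappa}D.$$
Here $\lambda_k>1$, so (18) gives $\sum\lambda_k\le4D$. By Cauchy–Schwarz, $m^2\le4D\ln2\kappa+32m\kappa$. Thus
$$m\lesssim\sqrt{D\ln2\kappa}+\kappa.$$

The gaps are decreasing, so in both cases the number of indices with $D/2<\delta_k\le D$ is
$$O\Big(\sqrt{D\ln2\kappa}+\kappa\min\{1,(D/\kappa)^{1/3}\}+\sqrt\kappa+\kappa/\ell\Big).$$
Sum this over the values $D=2^{-i}\Delta>\varepsilon$, $i\ge0$. The second term contributes $O(\kappa^{2/3}\Delta^{1/3})$ if $\Delta\le\kappa$, and $O(\kappa\ln(2\Delta/\kappa))$ otherwise. This gives (17). Finally, the lower Hessian bound gives $\operatorname{dist}(p_k,p_*)^2\le2\delta_k/\theta\to0$. ∎

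Two of the terms in (17) are essentially necessary, already for Euclidean quadratics. There the Hessian norm is constant and each step has length less than $1$ in it. At least $\sqrt{2\Delta}-\sqrt{2\varepsilon}$ steps are therefore needed, so the first term is sharp up to the factor $\sqrt{\ln2\kappa}$. The iterates also move within the span of the observed gradients. By the lower bound for such methods in Nesterov [2004, Section 2.1.4], the coefficient $\sqrt\kappa$ of $\ln(1/\varepsilon)$ has the best possible order in a dimension-free bound. We do not know whether the middle term is necessary.

## 4. TRUNCATED CONJUGATE GRADIENT METHOD

We now drop Assumption 2. The method below keeps the damped step, but builds each direction in a single tangent space.

At $p\in K\setminus\{p_*\}$, let $X_1,X_2,\dots$ be the linear conjugate gradient iterates for $AX=-g$, started at zero. If the solution is reached, the sequence is continued as a constant. Each new iterate costs one Hessian-vector product, and $X_n$ is exact.

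With $\mathcal K_j=\operatorname{span}\{g,Ag,\dots,A^{j-1}g\}$, we have
$$\|X_j\|_p^2=-\langle g,X_j\rangle=\max_{X\in\mathcal K_j}\big(-2\langle g,X\rangle-\|X\|_A^2\big).\tag{21}$$
For $z\ge0$, the operator $B=A+zI$ has the same Krylov spaces as $A$. If its condition number is at most $J^2$, the Chebyshev estimate (Greenbaum [1997, Section 3.1]) gives
$$\max_{X\in\mathcal K_j}\big(-2\langle g,X\rangle-\|X\|_B^2\big)\ge\big(1-4\exp(-4j/J)\big)\langle g,B^{-1}g\rangle.\tag{22}$$

**Algorithm 2: Truncated Conjugate Gradient Algorithm**

**step 0:** Set $m_0=1$.

**step k:** Stop if $g_k=0$. Otherwise compute $X_1,X_2,\dots$ at $p_k$ until $\|X_j\|_k\ge1/4$, or $j\ge m_k$, or $X_j$ is exact. Set
$$\lambda_k=\|X_j\|_k,\qquad p_{k+1}=\mathrm{Exp}_{p_k}\frac{X_j}{1+\lambda_k}.$$
If $\lambda_k\ge1/4$, call the step *long* and set $m_{k+1}=m_k$. Otherwise call it *short* and set $m_{k+1}=5m_k/4$.

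By (21), this is the damped step in the direction $X_j$, so (6) applies. A short step uses the vector $X_{\lceil m_k\rceil}$.

**Lemma 5.** Under Assumption 1, the following hold at each step.

1. $\lambda^2\ge2\delta/\kappa$.
2. If $j\ge\sqrt{1+\kappa/\max\{1,\delta\}}$ or $X_j$ is exact, then $\|X_j\|_p^2\ge0.09\min\{1,\delta\}$.
3. If $\delta\le1/40$, the step is short and
$$\delta'\le4\delta^{3/2}+5\exp(-4m/\sqrt\kappa)\,\delta.\tag{23}$$
The last term can be omitted when $m\ge n$.

*Proof.* Part 1 follows from $\lambda^2\ge\|X_1\|_p^2\ge|g|^2/\alpha$ and (3).

For part 2, take $z=\theta\max\{1,\delta\}$. By (4), $\langle g,B^{-1}g\rangle\ge\min\{1,\delta\}/10$. The condition number of $B$ is at most $1+\kappa/\max\{1,\delta\}$. The maximum in (21) is at least that in (22), and $1-4\exp(-4)>0.9$. An exact iterate is covered by taking $j$ large.

For part 3, let $\nu^2=\langle g,A^{-1}g\rangle$, so that $\lambda\le\nu$. Applying (6) to the Newton direction gives $\omega(\nu)\le\delta$. Since $\omega(1/4)>1/40$, it follows that $\nu<1/4$ and $\nu^2\le2.5\delta$. On the other hand, (5) gives
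$$\delta\le\sup_{t\ge0}\big(\nu t-\omega(t)\big)=\omega_*(\nu).$$
By (6),
$$\delta'\le[\omega_*(\nu)-\omega(\nu)]+[\omega(\nu)-\omega(\lambda)]\le\nu^3+\tfrac12(\nu^2-\lambda^2).$$
Now use (22) with $z=0$. If $m\ge n$, then $\lambda=\nu$. ∎

**Theorem 3.** Under Assumption 1, for $0<\varepsilon\le1/4$, Algorithm 2 reaches $\delta_k\le\varepsilon$ using
$$O\Big(\min\Big\{\sqrt\kappa\Big(\sqrt\Delta+\ln\frac1\varepsilon\Big),\ n\Big(1+\Delta+\ln\ln\frac1\varepsilon\Big)\Big\}\Big)$$
Hessian-vector products and gradient evaluations. Unless it terminates, $\delta_{k+1}\le4\delta_k^{3/2}$ for all large $k$.

*Proof.* Each long step decreases $f$ by more than $1/40$. By Lemma 5(2) and (6), a short step with $m\ge\min\{n,\sqrt{2\kappa}\}$ satisfies
$$\delta<1,\qquad\delta'\le\delta-0.4\lambda^2\le0.964\,\delta.\tag{24}$$

We first prove the bound involving $n$. There are at most $40\Delta$ long steps, each costing at most $n$ products. The short steps with $m<n$ cost $O(n)$ in total, because $m$ grows geometrically. By (24), a bounded number of further short steps brings the gap below $1/40$. From then on, (23) gives $16\delta'\le(16\delta)^{3/2}$, where $16\delta\le0.4$. This proves the bound involving $n$ and the final assertion.

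For the other bound, consider a long step with $\delta\ge1$ and cost $j$. By Lemma 5,
$$j\lesssim\max\{1,\sqrt{\kappa/\delta}\},\qquad\delta-\delta'\ge\lambda/10\gtrsim\max\{1,\sqrt{\delta/\kappa}\}.$$
Hence $\sqrt\delta-\sqrt{\delta'}\gtrsim j/\sqrt\kappa$, and all such steps together cost $O(\sqrt{\kappa\Delta})$.

By (24), there is an absolute constant $C_1\ge1$ such that $m\le C_1\sqrt\kappa$ up to and including the first index at which both $m\ge\sqrt{2\kappa}$ and $\delta\le8^{-4}$. From that index on, all steps are short. We claim that they satisfy $\delta\le\exp(-y)$, where $y=m/(C_1\sqrt\kappa)$.

This holds initially because $y\le1$. If it holds at one step, then (23) gives
$$\delta'\le\tfrac12\delta^{5/4}+\tfrac12\exp(-y/4)\,\delta\le\exp(-5y/4),$$
which is the claim at the next step.

Thus every step starting with $\delta>\varepsilon$ has $m\lesssim\sqrt\kappa\ln(1/\varepsilon)$. The short steps cost $O(\sqrt\kappa\ln(1/\varepsilon))$ in total. So do the long steps with $\delta<1$, of which there are at most $40$. ∎

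## 5. ILLUSTRATIVE EXAMPLE

We return to the example of Ji et al. [2008]. Given points $y_1,\dots,y_q$ in hyperbolic space of curvature $-1$, their Karcher mean minimizes
$$F(p)=\frac1{2q}\sum_{i=1}^q\operatorname{dist}(p,y_i)^2.$$
Hirai et al. [2023] found the optimal mixed self-concordance constant of a single squared distance. We use a cruder estimate that is preserved by averaging.

**Lemma 6.** The function $f=22500F$ satisfies Assumptions 1 and 2. If $L=\sqrt{2F(p_0)}$, one may take $\kappa=1+L$.

*Proof.* Let $t=\operatorname{dist}(\cdot,y_i)$ and $\phi=t^2/2$. Away from $y_i$, put $U=\operatorname{grad}t$ and $h=t\coth t$, and let $P$ be the projection onto $U^\perp$. Then $\nabla_XU=(\coth t)PX$, and the Hessian of $\phi$ is $B_i=I+(h-1)P$. Differentiation gives
$$\nabla^3\phi(X,Y,Y)=\frac{dh}{dt}\langle U,X\rangle|PY|^2-2(h-1)(\coth t)\langle PX,PY\rangle\langle U,Y\rangle.$$
We have $0\le dh/dt\le1$ and $1\le h\le1+t$, and hence $(h-1)\coth t\le h$. Therefore
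$$|\nabla^3\phi(X,Y,Y)|\le3\|X\|_{B_i}\|Y\|_{B_i}|Y|.$$
This also holds at $y_i$ by continuity.

Average over $i$, apply Cauchy–Schwarz, and use $\operatorname{Hess}F\succeq I$. It follows that $F$ satisfies the mixed inequality with constant $3$, and so $f$ satisfies it with constant $1/50$. The function is smooth, strongly convex and coercive, which gives the rest of Assumption 1.

On $K$, the mean distance to the $y_i$ is at most $L$. Thus $I\preceq\operatorname{Hess}F\preceq(1+L)I$ there. ∎

Here $\Delta=O(L^2)$. For $L\ge2$ and $0<\varepsilon<1$, Theorem 2 shows that Algorithm 1, applied to $f$ without restarts, reaches $F-\min F\le\varepsilon$ in
$$O\big(L\ln L+\sqrt L\,\ln(1/\varepsilon)\big)$$
steps, for every dimension and every number of points. The standard bound for gradient descent is $O(L\ln(L/\varepsilon))$. The numerical constants in this paper have not been optimized.

## 6. CONCLUSIONS

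Once the cost function is scaled according to its mixed self-concordance constant, the damped conjugate gradient method has a global complexity bound whose dependence on accuracy is $\sqrt\kappa\ln(1/\varepsilon)$. This holds without restarts, and also for restart periods of order at least $\sqrt\kappa$. Under self-concordance along geodesics alone, a truncated variant has the same dependence on accuracy and converges superlinearly.

We have not determined whether the middle term of (17) is sharp, or whether Theorem 2 holds under Assumption 1 alone.
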